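# A Strategy-Proof and Non-Wasteful Multi-Unit Auction via Social Network with Loss Linear in Critical Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawasaki et al. (2020) proposed a mechanism for selling $k$ identical units to unit-demand buyers via a social network, aiming at strategy-proofness, individual rationality, non-deficit, and non-wastefulness. It was later found to be manipulable, and its published repair can lose almost all of the optimal social surplus. We give a deterministic polynomial-time mechanism that has all four properties on every network. It also satisfies their bounded efficiency and dominates their two naïve mechanisms in surplus and revenue. If each of the $k$ highest buyers has at most $d$ critical parents, then at most $3d$ of them lose, and the surplus is at least a $1-4d/k$ fraction of the optimum. The mechanism does not need to know $d$. The order $d/k$ is optimal among all strategy-proof, individually rational, non-deficit mechanisms when $d\le\sqrt k$, and among those that are also non-wasteful and bounded efficient when $d\le k$. Finally, for $k\ge2$, no deterministic mechanism has these five properties under decreasing marginal values.

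## 1 Introduction

In an auction via social network (Li et al. 2017), the seller reaches most buyers only through other buyers. Since an invited buyer is a competitor, a mechanism must make forwarding the information, as well as bidding truthfully, a dominant strategy. An individually rational mechanism with this property cannot always maximize the social surplus without a deficit (Takanashi et al. 2019).

Selling $k$ identical units has proved difficult even with unit demand. The mechanism of Zhao et al. (2018) was shown to be manipulable by Takanashi et al. (2019). Kawasaki et al. (2020) then proposed the distance-based mechanism. Their main theorems assert strategy-proofness, individual rationality, non-deficit, and non-wastefulness. They also introduced *bounded efficiency*, and compared surplus and revenue with those of two naïve mechanisms. However, their mechanism is not strategy-proof for $k\ge3$ (see Liu, Lian, and Zhao 2023; Guo et al. 2025).

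Several alternatives have appeared since.

- LDM (Liu, Lian, and Zhao 2023) allows decreasing marginal values and dominates VCG among the seller's neighbors. It needs a prior bound on the branching of the network.
- MUDAN (Fang et al. 2023) guarantees a $1/k$ fraction of the optimum among the buyers it explores.
- Zhang et al. (2026) obtain approximate efficiency in expectation for bounded values, using randomization.
- DNA-MU-R (Guo et al. 2025), the closest work to ours, repairs the distance-based mechanism. Section 3 shows that it guarantees no positive fraction of the optimum, even if no buyer has more than one critical parent.

Our objective is to obtain the properties sought by Kawasaki et al. together with a near-optimal surplus. A *critical parent* of a buyer is another buyer who lies on every path to her from the seller. Let $d$ be the largest number of critical parents of any of the $k$ highest buyers. It is smaller than the largest distance from the seller, and it does not grow with the number of buyers as such.

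We propose the *buyback mechanism* for unit-demand buyers. On every network it is strategy-proof, individually rational, non-deficit, non-wasteful, and bounded efficient, and it dominates both naïve mechanisms. In addition, **at most $3d$ of the $k$ highest buyers lose, however large $k$ is**. For $d<k$, its surplus is at least
$$\frac{k-d}{k+3d}\ \ge\ 1-\frac{4d}{k}$$
times the optimum over all connected buyers. No prior, bound on values, or knowledge of $d$ is used.

We then prove lower bounds, which also hold for randomized mechanisms. For $1\le d\le k$, strategy-proofness, individual rationality, and non-deficit force a relative loss of $\Omega(\min\{d,\sqrt k\}/k)$. Adding non-wastefulness and bounded efficiency raises this to $\Omega(d/k)$. Mechanisms that never pay a buyer, such as MUDAN and DNA-MU-R, lose $\Omega(1/\sqrt k)$ already at $d=1$, where ours loses at most $4/k$. Lastly, we address the extension to decreasing marginal values suggested by Kawasaki et al.: for $k\ge2$, no deterministic mechanism keeps all five properties there.

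## 2 Preliminaries

A seller $s$ has $k$ identical units, and $N$ is a finite set of buyers. Buyer $i$ has a type $\theta_i=(v_i,r_i)$, where $v_i\ge0$ is her value for one unit and $r_i\subseteq N\setminus\{i\}$ is her set of followers. She reports a bid $v_i'\ge0$ and a set $r_i'\subseteq r_i$. The seller's followers $r_s$ are the *direct buyers*. The reports define a digraph, and $\hat N$ is the set of *connected* buyers, those reachable from $s$.

A buyer $j\ne i$ is a *critical parent* of $i\in\hat N$ if every path from $s$ to $i$ contains $j$. Let $P_i$ be the set of these buyers. They are exactly the buyer ancestors of $i$ in the *diffusion critical tree*, which is the dominator tree of the digraph and is computable in polynomial time (Lengauer and Tarjan 1979). The words ancestor, descendant, and depth refer to this tree, and no buyer is her own descendant. We write

- $T_i$ for $i$ together with her descendants;
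- $\delta_i=|P_i|+1$ for her depth;
- $\hat N_{-i}=\hat N\setminus T_i$ for the buyers reachable without her;
- $Q_i=\hat N_{-i}\setminus P_i$ for the other buyers who are neither her ancestors nor her descendants.

Connected buyers are ranked by bid, with ties broken by a fixed order of identities. The *critical depth* $d$ of a profile is the maximum of $|P_i|$ over the top $k$ buyers, or over $\hat N$ if $|\hat N|<k$. Let $v^*(S,m)$ be the $m$-th highest bid in $S$, or $0$ if $|S|<m$.

A mechanism gives buyer $i$ an assignment $f_i\in\{0,1\}$ and charges her $t_i\in\mathbb R$, so her utility is $v_if_i-t_i$. The *surplus* is the sum of the winners' bids, and $\mathrm{OPT}=\sum_{m\le k}v^*(\hat N,m)$.

**Definition 1.** A mechanism is

- *feasible* if at most $k$ buyers win and all winners are connected;
- *strategy-proof* if reporting $\theta_i$ maximizes $i$'s utility, whatever the others report;
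- *individually rational* if reporting $\theta_i$ always gives non-negative utility;
- *non-deficit* if the revenue $\sum_it_i$ is always non-negative;
- *non-wasteful* if at least $\min\{k,|\hat N|\}$ buyers always win;
- *bounded efficient* if, for each winner $i$, fewer than $k$ buyers in $\hat N_{-i}$ bid strictly more than $i$.

### Two Naïve Mechanisms for Comparison

We use the benchmarks of Kawasaki et al. *ND-VCG* serves the $k$ highest direct buyers at price $v^*(r_s,k+1)$. *FCFS-F* gives free units to the $k$ connected buyers nearest to $s$ in the digraph.

## 3 Buyback Mechanism

The mechanism scans the buyers from the lowest rank upward. A *state* $(U,k')$ consists of the set of buyers not yet scanned and the number of remaining units. In such a state, a buyer $i\in U$ is

- *entitled* if $|U\cap\hat N_{-i}|<k'$;
- *blocked* if $|U\setminus\{i\}|\ge k+2\delta_i$ and $|U\cap Q_i|\ge\delta_i$.

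**Definition 2.** The buyback mechanism allocates as follows.

1. Set $U\leftarrow\hat N$ and $k'\leftarrow k$.
2. While $U\neq\emptyset$, take its lowest-ranked buyer $i$. If she is entitled and not blocked, she wins and $k'$ decreases by one. Otherwise she loses. Remove her from $U$.

The *trial scan* for $i\in\hat N$ is the same procedure with $i$ moved to the top of the ranking. Consider its first state in which $i$ is entitled. Her *price* $p_i$ is the bid of the last buyer removed before that state. We set $p_i=0$ if that state is the initial one, and $p_i=\infty$ if there is no such state. Her *buyback price* is
$$b_i=\min\{v^*(\hat N\setminus\{i\},\,k+2\delta_i),\ v^*(Q_i,\delta_i)\}.$$
A winner pays $p_i$. A connected loser receives $\max\{b_i-p_i,0\}$. Unconnected buyers receive and pay nothing.

The mechanism needs one dominator tree and $|\hat N|+1$ scans, so it runs in polynomial time.

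**Example 1.** We use the instance of Kawasaki et al. There are three units, and buyers $1,\dots,7$ have values $30,72,34,45,50,66,40$. The direct buyers are $1$ and $2$. In the critical tree, the children of $s$ are $1,2,3$, the child of $2$ is $4$, the child of $3$ is $5$, and the children of $5$ are $6,7$.

Buyer $1$ is not entitled and loses. Buyer $3$ is then entitled but blocked, so she loses and receives $b_3-p_3=40-30=10$. Buyers $7$ and $4$ lose. Buyers $5,6,2$ win and pay $34,45,40$. The revenue is $109$ and the surplus is $188$, which is optimal. The distance-based mechanism has surplus $156$ here.

Several ingredients come from earlier work. Entitlement is the clinching test of Ausubel (2004), with a buyer's descendants ignored as in Kawasaki et al. Paying a loser the difference of two prices goes back to Li et al. (2017), and is used for multiple units by Takanashi et al. (2019) and Guo et al. (2025) in mechanisms that can run a deficit. Giving up a few efficient trades to balance the budget is in the spirit of McAfee (1992). Our contribution is the depth-dependent blocking rule, which blocks often enough to leave only $O(d)$ inefficient winners, but rarely enough to be affordable.

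For comparison, DNA-MU-R visits the buyers in breadth-first order and, while units last, serves each $i$ with $v_i'\ge v^*(\hat N_{-i},k)$. Take $k$ direct buyers with distinct values in $[1,2]$, and give the lowest of them one follower of very large value $V$. Then $d=1$, but the direct buyers take every unit, and the surplus is at most a $2k/V$ fraction of the optimum.

### Properties of Buyback Mechanism

In a state $(U,k')$, let $e=|U|-k'$ be the *excess*. For each connected buyer $i$, scanned or not, let $h_i$ be the number of her descendants in $U$. A loss decreases $e$ by one, and a win leaves it unchanged.

**Lemma 1.** *In any scan, including a trial scan, $i\in U$ is entitled if and only if $h_i\ge e$. Once $h_i\ge e$ holds, it holds in all later states, even after $i$ is removed.*

*Proof.* The first claim follows from $|U\cap\hat N_{-i}|=|U|-1-h_i$. For the second, let $j$ be the next buyer removed. If $j$ loses, $e$ decreases by one and $h_i$ by at most one. If $j$ wins, $e$ is unchanged, and $h_i$ changes only if $j$ is a descendant of $i$. In that case $j$ has at least $e$ descendants in $U$, because she is entitled. They remain in $U$ and are descendants of $i$. ∎

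**Theorem 1.** *The buyback mechanism is feasible and non-wasteful.*

*Proof.* Nobody is entitled when $k'=0$, which gives feasibility. If $e\le0$, then $|U\setminus\{i\}|<k'\le k$ for the next buyer $i$, so she is entitled and not blocked. Thus everybody wins if $|\hat N|\le k$. Otherwise $e$ starts positive and never falls below zero. At the end $e=-k'$, so $k'=0$. ∎

Consequently, when $|\hat N|>k$, in every state of the actual scan the set $U$ contains exactly $k'$ eventual winners and $e$ eventual losers.

**Theorem 2.** *The buyback mechanism is strategy-proof and individually rational.*

*Proof.* By Lemma 2 below, for any fixed $r_i'$ the truthful bid is optimal and gives utility $\max\{v_i-p_i,\,b_i-p_i,\,0\}$. By Lemma 3, this non-negative quantity is maximized at $r_i'=r_i$. An unconnected buyer cannot connect herself and always has utility zero. ∎

**Lemma 2.** *Fix $r_i'$ and the others' reports, and let $i$ be connected. Bidding $v_i$ is optimal and gives utility $\max\{v_i-p_i,\,b_i-p_i,\,0\}$.*

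*Proof.* Neither $p_i$ nor $b_i$ depends on $i$'s bid. Her only possible utilities are therefore $v_i-p_i$ as a winner and $\max\{p_i,b_i\}-p_i$ as a loser. If $p_i=\infty$, she will be seen to lose, with utility zero.

Suppose that she bids $v_i$. Up to her turn, the actual scan coincides with her trial scan. By Lemma 1, at her turn she is entitled if $v_i>p_i$, and she is not entitled if $v_i<p_i$. By the definition of $b_i$, she is blocked if $v_i<b_i$ and not blocked if $v_i>b_i$. Hence she wins if $v_i>\max\{p_i,b_i\}$ and loses if $v_i<\max\{p_i,b_i\}$. In each case she gets the better outcome, and at equality the two utilities coincide. ∎

**Lemma 3.** *If $i$ forwards to $r_i'\subseteq r_i$ instead of $r_i$, then $b_i$ does not increase and $p_i$ does not decrease.*

*Proof.* We mark objects under $r_i'$ with a tilde. Neither a simple path to $i$ nor a path avoiding $i$ uses an edge out of $i$. Hence $\delta_i$, $\hat N_{-i}$, and $Q_i$ are unchanged. The connected set can only shrink, so $\tilde b_i\le b_i$.

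For any buyer $j$ who stays connected, deleting edges can only add critical parents and shrink the set reachable without her. Thus
$$\tilde N_{-j}\subseteq\hat N_{-j},\qquad \tilde Q_j\subseteq Q_j,\qquad\tilde\delta_j\ge\delta_j.\tag{1}$$
Run the two trial scans for $i$ side by side, letting the restricted scan skip disconnected buyers. Then $\tilde U\subseteq U$ throughout. We claim that $k'\ge\tilde k'$ until $i$ becomes entitled in the full scan.

The claim could first fail only at a step where $k'=\tilde k'$ and some $j$ wins in the full scan alone. This $j$ is not a descendant of $i$, since otherwise $\hat N_{-i}\subseteq\hat N_{-j}$ and $i$ would already be entitled. So $j$ occurs in both scans. By (1), she is entitled and not blocked in the restricted scan as well, and she wins there. This proves the claim.

The set $U\cap\hat N_{-i}$ is the same in both scans. Hence $i$ becomes entitled in the full scan no later than in the restricted one, and $p_i\le\tilde p_i$. ∎

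**Theorem 3.** *The buyback mechanism satisfies non-deficit.*

*Proof.* If $|\hat N|\le k$, there is no connected loser to pay. Assume $|\hat N|>k$. For a level $z>0$ that is not a bid, let $F_z$ be the set of winners with $p_i<z$, and let $R_z$ be the set of connected losers with $p_i<z<b_i$. There are $k$ winners, all with finite prices, so
$$\sum_it_i=\int_0^\infty\bigl(k-|F_z|-|R_z|\bigr)\,dz.\tag{2}$$
We show that the integrand is non-negative. Fix $z$, drop the subscripts, and consider the state of the actual scan in which $U$ is the set of buyers bidding above $z$. Put $t=|U|-k+1$.

Let $i\in F\cup R$. In her trial scan she becomes entitled before any buyer bidding above $z$ is removed. At most $k$ units remain at that moment, so
$$|U\cap\hat N_{-i}|<k,\quad\text{or equivalently}\quad|U\cap T_i|\ge t.\tag{3}$$
Subtrees rooted at the same depth are disjoint. Hence, if $t\ge1$,
$$\text{each depth contains at most }\ \lfloor |U|/t\rfloor=1+\lfloor(k-1)/t\rfloor\ \text{ members of }F\cup R.\tag{4}$$

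There is nothing to prove if $R=\emptyset$. Otherwise, let $i^*$ be a deepest member of $R$ and let $D=\delta_{i^*}$. From $b_{i^*}>z$ we get $|U|\ge k+2D$ and $|U\cap Q_{i^*}|\ge D$. Together with (3) and $k'\le k$, this gives
$$t>2D,\qquad e\ge2D,\qquad D<k.\tag{5}$$

*Case 1: every member of $F$ has depth at most $D$.* By (4), $|F|+|R|\le D(1+\lfloor(k-1)/t\rfloor)$. If $t\ge k$, this bound is $D<k$. Otherwise it is at most $2D(k-1)/t<k$.

*Case 2: some $w\in F$ has depth greater than $D$.* Let $G=\{j\in U: h_j<e\}$. For any set $S$ closed under taking descendants,
$$|G\cap S|\ge\min\{e,\,|U\cap S|\}.\tag{6}$$
This is clear if $U\cap S\subseteq G$. Otherwise, a deepest member of $(U\cap S)\setminus G$ has at least $e$ descendants in $U$, and all of them lie in $G\cap S$.

Next, every $j\in F$ satisfies $h_j\ge e$. If $j\notin U$, she was entitled when she won. If $j\in U$, the scan has so far coincided with her trial scan, and $p_j<z$ means that she has already become entitled. Lemma 1 applies in both cases.

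It follows that $F\cap G=\emptyset$, and by (6) that $|G\cap T_w|\ge e$. Only $e$ members of $U$ lose, so
$$k-|F|\ \ge\ |G|-e\ \ge\ |G\setminus T_w|.\tag{7}$$

Let $i_1,\dots,i_\lambda$ be the members of $R$ with no descendant in $R$. Every member of $R$ is one of them or an ancestor of one, so $|R|\le\lambda D$. Their subtrees are disjoint, and each contains at least $2D$ members of $G$, by (3), (5), and (6). Since $w$ is deeper than all of them, $T_w$ meets at most one of these subtrees, and is then contained in it. There are three possibilities.

- If $\lambda\ge2$, then $|G\setminus T_w|\ge2D(\lambda-1)\ge\lambda D$.
- If $\lambda=1$, so that $i_1=i^*$, and $w\notin T_{i^*}$, then $|G\setminus T_w|\ge|G\cap T_{i^*}|\ge2D$.
- If $\lambda=1$ and $w\in T_{i^*}$, then $Q_{i^*}$ is disjoint from $T_w$ and closed under taking descendants. By (6), $|G\setminus T_w|\ge\min\{e,|U\cap Q_{i^*}|\}\ge D$.

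In each case (7) gives $k-|F|\ge|R|$. ∎

## 4 Efficiency Analysis

We first establish the two efficiency properties considered by Kawasaki et al. We then bound the loss against the optimum from above and from below.

### Bounded Efficiency

**Proposition 1.** *The buyback mechanism is bounded efficient.*

*Proof.* When $i$ wins, every buyer with a higher bid is in $U$, and $|U\cap\hat N_{-i}|<k'\le k$. ∎

### Social Surplus Domination

**Proposition 2.** *Let $S$ be any set of at most $k$ connected buyers that contains all critical parents of its members. The surplus of the buyback mechanism is at least $\sum_{i\in S}v_i'$. In particular, it is at least the surplus of ND-VCG and of FCFS-F on every profile.*

*Proof.* We may assume $|\hat N|>k$. We show that $|S\cap U|\le k'$ in every state. If all $k-k'$ winners removed so far belong to $S$, this follows from $|S|\le k$. Otherwise, some removed winner $w$ is outside $S$, and so are all her descendants. Lemma 1 then gives $|S\cap U|\le|U|-h_w\le|U|-e=k'$.

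Thus above every level $z$ there are at least as many winners as members of $S$. Integrating over $z$ proves the first claim. The winners of ND-VCG have no critical parents. The winners of FCFS-F include their critical parents, who are strictly nearer to $s$. ∎

Both comparisons are strict in Example 1.

### Worst-Case Efficiency Loss

**Theorem 4.** *On every profile of critical depth $d$, at most $3d$ of the top $k$ buyers lose in the buyback mechanism. If $d<k$, the surplus is at least $\frac{k-d}{k+3d}\,\mathrm{OPT}$.*

*Proof.* We may assume $|\hat N|>k$. Let $\ell$ be the number of losers among the top $k$, and let $W$ be the set of winners outside the top $k$. Then $|W|=\ell$. In the state where $U$ is the top $k$, we have $e=\ell$. By Lemma 1, each member of $W$ has at least $\ell$ descendants among the top $k$.

Suppose that $\ell>3d$. Each $w\in W$ is then a critical parent of a top-$k$ buyer, so $\delta_w\le d$. She was not blocked at her turn, so at least one of the following holds.

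1. Fewer than $k+2d$ buyers rank above $w$.
2. Fewer than $d$ members of $Q_w$ rank above $w$.

At most $2d$ members of $W$ satisfy the first condition, since their ranks from the top lie between $k+1$ and $k+2d$. If $w$ satisfies the second condition, no $w'\in W$ lies in $Q_w$. Otherwise the top-$k$ descendants of $w'$, of which there are more than $d$, would lie in $Q_w$ and rank above $w$. Hence the members of $W$ satisfying the second condition lie on one path from the root. Their depths are distinct and at most $d$, so there are at most $d$ of them. This gives $\ell\le3d$, a contradiction.

Now let $d<k$ and $1\le m\le k$, and consider the state where $U$ is the top $m$. It contains $e\le3d$ losers, and $k-m+e$ winners have been removed. Each removed winner has at least $e$ descendants in $U$, while each member of $U$ has at most $d$ critical parents. Therefore
$$(k-m+e)\,e\le dm,$$
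which rearranges to $e(k+e)\le m(d+e)$. The number of winners among the top $m$ is thus
$$m-e\ \ge\ m\,\frac{k-d}{k+e}\ \ge\ m\,\frac{k-d}{k+3d}.$$
Let $a_m=v^*(\hat N,m)$ for $m\le k$, and let $a_{k+1}=0$. Multiply the inequality by $a_m-a_{m+1}\ge0$ and sum over $m$. The left side becomes the total bid of the winners in the top $k$, and the right side becomes $\frac{k-d}{k+3d}\mathrm{OPT}$. ∎

For values bounded by $\bar v$, Kawasaki et al. measure inefficiency by $\alpha$, the worst-case loss of surplus divided by $k\bar v$. They obtain $\alpha=1/2$ with a reserve price, which gives up non-wastefulness, and they ask for lower bounds. On profiles of critical depth at most $d$, Theorem 4 gives $\alpha\le3d/k$ with no reserve price. The next theorem, proved in Appendix A, supplies lower bounds.

**Theorem 5.** *Let $1\le d\le k$, let $c=1/640$, and let $N$ be sufficiently large. Consider a feasible, possibly randomized mechanism that satisfies strategy-proofness, individual rationality, and non-deficit in expectation. Suppose that its expected surplus is at least $\mathrm{OPT}-L$ whenever the values lie in $[0,1]$ and the connected network is a tree in which every buyer has at most $d$ critical parents. Then:*

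- *(a) $L\ge c\min\{d,\sqrt k\}$.*
- *(b) If the mechanism is always non-wasteful and bounded efficient, then $L\ge cd$.*
- *(c) If the mechanism never pays a buyer, then $L\ge c\sqrt k$.*

On these profiles $\mathrm{OPT}\le k$, so a surplus ratio of $1-\varepsilon$ allows $L=\varepsilon k$. Hence the order $d/k$ in Theorem 4 is optimal in the class of (a) for $d\le\sqrt k$, and in the class of (b) for all $d\le k$. Part (c) shows that this order cannot be attained without paying buyers. On unrestricted networks, (a) gives $\alpha\ge c/\sqrt k$.

## 5 Revenue Analysis

Although the mechanism pays some losers, the seller never earns less than in the naïve mechanisms. When $d$ is small, she also benefits from competition throughout the network.

### Revenue Domination

**Proposition 3.** *The revenue of the buyback mechanism is at least that of ND-VCG and of FCFS-F on every profile. On a profile of critical depth $d$, for every integer $m\ge1$, it is also at least*
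$$\bigl(k-(d+1)(1+k/m)\bigr)\,v^*(\hat N,k+m).$$

*Proof.* FCFS-F has no revenue, and all the claimed bounds are zero if $|\hat N|\le k$. Otherwise we use (2), whose integrand is non-negative.

If $z<v^*(r_s,k+1)$, then $U$ contains $k+1$ direct buyers. For every $i$, at least $k$ of them lie in $\hat N_{-i}$. By (3), $F_z=R_z=\emptyset$ and the integrand is $k$. The revenue is therefore at least $k\,v^*(r_s,k+1)$, which is that of ND-VCG.

If $z<v^*(\hat N,k+m)$, then $t>m$ and $U$ contains the top $k$. By (3), the subtree of each member of $F_z\cup R_z$ contains a top-$k$ buyer, so that member has depth at most $d+1$. Now (4) gives $|F_z|+|R_z|\le(d+1)(1+k/m)$. ∎

## 6 Incentive Analysis

In the naïve mechanisms a buyer gains nothing by forwarding. In ours, forwarding can strictly benefit even a buyer who has no use for a unit.

**Proposition 4.** *For every $k\ge2$, there is a profile in which a buyer of value zero strictly prefers truthful forwarding to reporting $(0,\emptyset)$.*

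*Proof.* Take two direct buyers, $i$ of value $0$ and $j$ of value $1$. Give $i$ another $k+1$ buyers of value $1$ as followers. Then $p_i=0$ and $b_i=1$, so her utility is $1$. If she forwards to nobody, then $b_i=0$ and her utility is $0$. ∎

We next show that our combination of properties does not extend to decreasing marginal values. In that model each buyer has $k$ non-negative, non-increasing marginal values. Non-wastefulness requires allocating all units whenever the connected buyers report at least $k$ positive marginal values. Bounded efficiency allows $i$ to receive $q\ge1$ units only if fewer than $k$ of the marginal values reported by $\hat N_{-i}\cup\{i\}$ strictly exceed her $q$-th one.

**Theorem 6.** *Let $k\ge2$ and let $N$ be sufficiently large. Under decreasing marginal values, no feasible deterministic mechanism is strategy-proof, individually rational, non-deficit, non-wasteful, and bounded efficient.*

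Liu, Lian, and Zhao (2023) observed that a second marginal bid can imitate a follower in the distance-based mechanism. Our proof, in Appendix B, turns a related effect into an obstruction for all such mechanisms.

## 7 Conclusions

For unit-demand buyers, the buyback mechanism is strategy-proof, individually rational, non-deficit, non-wasteful, and bounded efficient, and it dominates both naïve mechanisms. It misallocates at most $3d$ units. For $d\le k$, its relative loss $O(d/k)$ is optimal up to a constant factor under these five properties.

We have not determined the best constant, and our ratio gives no guarantee for $d\ge k$. When $d$ is much larger than $\sqrt k$, our bounds also leave a gap for mechanisms that give up bounded efficiency.

## Appendix A: Omitted Proof for Section 4

*Proof of Theorem 5.* Utilities and payments are taken in expectation. By individual rationality and non-deficit, the utilities at a truthful profile with values in $[0,1]$ are non-negative and sum to at most $k$.

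A *branch* is a chain of buyers starting with a direct buyer, whose last member has some leaves of value $1$ as followers. A chain buyer $i$ has one of three types:

- *plain*, $(0,r_i)$;
- *marked*, $(3/4,r_i)$;
- *cut*, $(1/4,\emptyset)$.

Buyers disconnected by a cut keep their reports. Fix all reports except that of $i$. Let $x_{\rm mark}$ and $x_{\rm cut}$ be her winning probabilities when she is marked and when she is cut, and let $u_{\rm plain}$ be her utility when she is plain.

The cut type pays at most $x_{\rm cut}/4$. The marked type can imitate it, and so has utility at least $x_{\rm cut}/2$. The plain type can in turn imitate the marked type, so
$$u_{\rm plain}\ \ge\ \tfrac12x_{\rm cut}-\tfrac34x_{\rm mark}.\tag{8}$$
We also use two consequences of the loss bound.

- (i) If $k$ connected buyers have value $1$, the expected number of marked winners is at most $4L$.
- (ii) If at most $k$ connected buyers have positive value, the expected number of connected losers of value $1/4$ is at most $4L$.

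**A constant bound.** Take $k$ branches, each consisting of one plain buyer and one leaf. By (8), (i), and (ii), each plain buyer has utility at least $\frac12-5L$. Each leaf could bid $1/4$, so by (ii) and individual rationality her utility is at least $\frac34(1-4L)$. Summing gives $k(\frac54-8L)\le k$, that is,
$$L\ge1/32.\tag{9}$$

**Parts (a) and (c).** Let $M$ be an integer with $1\le M\le\sqrt k/2$, and put $m=\lfloor k/(2M)\rfloor$. Then $m\ge2M$ and $m-M+1\ge k/(4M)$. Take $m+M$ branches, each with $d$ chain buyers and $2M$ leaves. Add $k-2Mm$ direct buyers of value $1$ without followers.

Choose an ordered list of $2M$ distinct branches uniformly at random, and an independent uniform chain buyer in each. Call the first chosen buyer $i$. Make the next $M-1$ marked and the last $M$ cut. All other chain buyers are plain. Consider the three types of $i$.

- If $i$ is marked, exactly $k$ connected buyers have value $1$. Given the resulting profile, $i$ is uniform among its $M$ marked buyers. By (i), $\mathbb E[x_{\rm mark}]\le4L/M$.
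- If $i$ is cut, exactly $(k-2M)+(M-1)+(M+1)=k$ connected buyers have positive value. Given the profile, $i$ is uniform among its $M+1$ cut buyers. By (ii), $\mathbb E[x_{\rm cut}]\ge1-4L/M$.
- If $i$ is plain, then given the profile she is uniform among the $(m-M+1)d$ chain buyers of the entirely plain branches. Hence $\mathbb E[u_{\rm plain}]\le k/((m-M+1)d)\le4M/d$.

Taking expectations in (8) gives
$$\tfrac12-5L/M\ \le\ \mathbb E[u_{\rm plain}]\ \le\ 4M/d.$$

For (a), let $y=\min\{d/16,\sqrt k/2\}$. If $y\ge1$, choosing $M=\lfloor y\rfloor$ gives $L\ge M/20\ge y/40$. If $y<1$, then (9) gives $L\ge y/40$. Finally, $y/40\ge c\min\{d,\sqrt k\}$.

For (c), we have $u_{\rm plain}\le0$. Choosing $M=\lfloor\sqrt k/2\rfloor$ gives $L\ge M/10\ge\sqrt k/40$ when $k\ge4$. For $k<4$, use (9).

**Part (b).** By (9) we may assume $d\ge8$. Put $M=\lfloor d/8\rfloor$ and $m=\lfloor k/M\rfloor$. Take $m$ branches, each with $d$ chain buyers and $M$ leaves. Add $k-mM$ direct buyers of value $1$, and $k$ *small* direct buyers with distinct values in $(0,1/4)$, all without followers. Mark a uniformly random set of $M$ chain buyers, leave the rest plain, and choose $i$ uniformly among the marked buyers. By (i), $\mathbb E[x_{\rm mark}]\le4L/M$.

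Suppose that $i$ is cut instead. At least $M$ leaves are disconnected, so the number $g$ of connected buyers of value at least $1/4$ is at most $k$. Bounded efficiency excludes every buyer of value zero, because the $k$ small buyers lie outside her subtree. It also excludes all but the $k-g$ highest small buyers. Only $k$ candidates remain, and non-wastefulness forces all of them to win. Thus $x_{\rm cut}=1$.

Suppose that $i$ is plain instead. Given the profile, she is uniform among $md-M+1$ plain buyers. Since $M\le d/8$ and $d\le k$,
$$md-M+1\ \ge\ kd/M-d-M\ \ge\ 6k.$$
Hence $\mathbb E[u_{\rm plain}]\le1/6$. Now (8) gives $\frac12-3L/M\le\frac16$, so $L\ge M/9\ge d/144$. ∎

## Appendix B: Omitted Proof for Section 6

*Proof of Theorem 6.* Suppose that such a mechanism exists. The seller has two followers: a buyer $x$ without followers, and the first member of a chain of $80k+1$ buyers. The last chain buyer has one follower $y$. We use the following marginal values for $x$ and $y$:
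$$X=(\underbrace{20,\dots,20}_{k-2},5,1),\qquad X'=(\underbrace{20,\dots,20}_{k-2},4,3),$$
$$Y=(7,6,0,\dots,0),\qquad Y'=(20,0,\dots,0).$$
Buyer $x$ always has $k$ positive marginal values and is nobody's descendant. Hence all $k$ units are allocated, and no buyer receives a unit of marginal value zero.

First let all chain buyers have value zero. At each of the profiles $(X,Y)$ and $(X,Y')$, utilities are non-negative and sum to at most $20k$. So at most $40k$ chain buyers have utility at least $1/2$ at each. Choose a chain buyer $a$ whose utility is below $1/2$ at both. From now on, give her the marginal values $(2,0,\dots,0)$.

Suppose that $x$ reports $X$, while $a$ bids $(3/2,0,\dots,0)$ and forwards to nobody. Then $k$ marginal values exceed the last one of $x$, so $x$ receives at most $k-1$ units. Hence $a$ receives a unit and pays at most $3/2$. By strategy-proofness, her truthful utility is at least $1/2$ at both $(X,Y)$ and $(X,Y')$. If she received no unit at one of them, she would be paid at least $1/2$, and her zero type could obtain that payment by imitation. This contradicts the choice of $a$. So $a$ receives exactly one unit at both profiles.

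At $(X,Y)$, there are $k$ marginal values above $5$. So $x$ receives at most $k-2$ units, and $y$ receives at least one.

At $(X',Y')$, bounded efficiency allows no unit for $a$, at most one for $y$, and at most $k-1$ for $x$. So $x$ receives exactly $k-1$ units.

Now consider $(X,Y')$. Suppose that two types of a buyer, with total value functions $V$ and $V'$ and the same followers, receive $q$ and $q'$ units against the same reports. Adding their two incentive constraints gives
$$V(q)-V(q')\ \ge\ V'(q)-V'(q').\tag{10}$$
If $y$ received nothing at $(X,Y')$, comparing with $(X,Y)$ in (10) would give $13\ge20$. If $x$ received at most $k-2$ units, comparing with $(X',Y')$ would give $4\ge5$. Thus $y$ receives at least one unit, $x$ at least $k-1$, and $a$ exactly one. This contradicts feasibility. ∎

## References

Ausubel, L. M. 2004. An efficient ascending-bid auction for multiple objects. *American Economic Review* 94(5).

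Fang, Y.; Zhang, M.; Liu, J.; Khoussainov, B.; and Xiao, M. 2023. Multi-unit auction over a social network. arXiv:2302.08924.

Guo, Y.; Hao, D.; Li, B.; Xiao, M.; and Khoussainov, B. 2025. Strategyproofness and monotone allocation of auction in social networks. arXiv:2507.14472.

Kawasaki, T.; Barrot, N.; Takanashi, S.; Todo, T.; and Yokoo, M. 2020. Strategy-proof and non-wasteful multi-unit auction via social network. In *AAAI*. arXiv:1911.08809.

Lengauer, T., and Tarjan, R. E. 1979. A fast algorithm for finding dominators in a flowgraph. *ACM Transactions on Programming Languages and Systems* 1(1).

Li, B.; Hao, D.; Zhao, D.; and Zhou, T. 2017. Mechanism design in social networks. In *AAAI*. arXiv:1702.03627.

Liu, H.; Lian, X.; and Zhao, D. 2023. Diffusion multi-unit auctions with diminishing marginal utility buyers. arXiv:2201.08616.

McAfee, R. P. 1992. A dominant strategy double auction. *Journal of Economic Theory* 56(2).

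Takanashi, S.; Kawasaki, T.; Todo, T.; and Yokoo, M. 2019. Efficiency in truthful auctions via a social network. arXiv:1904.12422.

Zhang, X.; Li, Z.; Cao, Y.; Huang, Y.; and Wang, H. 2026. Probabilistic mechanism design in diffusion auctions. arXiv:2605.17221.

Zhao, D.; Li, B.; Xu, J.; Hao, D.; and Jennings, N. R. 2018. Selling multiple items via social networks. In *AAMAS*. arXiv:1903.02703.
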